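# Efficient Equilibria in Competitive Search with Results Diversification: A Characterization of Max-Min Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

When search results are diversified, competing publishers may never settle, or may settle on redundant documents. We ask which ranking functions, randomized ones included, guarantee an equilibrium that is Pareto efficient. We study aspect coverage with binary relevance, where each publisher has her own feasible documents and the ranker sees only the published ones. We require that identical documents receive equal utility and that utilities vary continuously with the documents.

Under these requirements, and up to the utilities it induces, exactly one ranking function guarantees a Pareto-efficient Nash equilibrium in every finite game. It is the max-min fair lottery over rankings. Every other function fails already when two publishers choose between two documents each. The max-min lottery also rules out cycles of improvements by coalitions, for every utility that depends monotonically on the set of higher-ranked documents. The characterization has a cost: on some corpora it forces documents to be ranked in increasing order of relevance.

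## 1 Introduction

Publishers rewrite their documents in response to rankings, so a ranking function shapes the corpus that it ranks [15]. Ranking by relevance encourages imitation [19], and results diversification has been proposed as a remedy [17].

Reinman, Madmon, Tennenholtz and Kurland [20] found that this remedy has problems of its own. Under the diversification method xQuAD, all publishers may choose the same document. Under xMMR, there may be no equilibrium. They describe this as a tradeoff between stability and diversity. Their utility-induced ranking (UIR) restores the existence of an equilibrium, but its analysis relies on breaking ties by publisher identity, and its equilibrium need not be diverse. They leave open whether randomized ranking can mitigate the tradeoff.

We answer this question with a characterization. Call a ranking function *fair* if identical documents receive equal utility, and *continuous* if small edits change utilities only slightly. Suppose that a document either covers an aspect of the query or does not, and that the ranker does not know which documents each publisher could have written. Our main result, Theorem 2, states:

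> A fair and continuous ranking function guarantees a Pareto-efficient Nash equilibrium in every finite game if and only if it gives publishers the same utilities as the max-min fair lottery over rankings.

Thus the tradeoff is real for all of these ranking functions but one. For each of the others there is a game with only two active publishers, each choosing between two documents, in which one of two things happens. Either there is no equilibrium, or one document is redundant in the only equilibrium, although both publishers and the users would gain from a switch to disjoint documents. We assume no scoring formula, no greedy structure and no separability across aspects.

The exceptional function is stable in a stronger sense than was asked for. For every utility that depends monotonically on the set of higher-ranked documents, improvements by coalitions never cycle under it (Theorem 1). This covers both user models of [20] in their embedding space.

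The characterization also identifies what must be given up. On suitably nested documents, a fair and continuous function with the above guarantee must output the exact reverse of the order prescribed by the probability ranking principle [21] (Corollary 1).

**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 define the ranking model and the games. Section 5 introduces max-min ranking and proves its stability. Section 6 proves the characterization and derives consequences, and Section 7 concludes. Appendix A contains the remaining proofs.

## 2 Related Work

Ben Basat et al. [2] showed that the probability ranking principle can be suboptimal when publishers are strategic. Later work designed mechanisms under which unilateral improvements converge [3, 5, 16]. Ben-Porat and Tennenholtz [3] characterize the Shapley mediator by fairness and efficiency axioms, in a model where each user is shown at most one item. Our starting point is [20], from which we take the user utilities and the identification of a publisher's utility with her contribution to users.

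The max-min lottery itself is not new. García-Soriano and Bonchi [10] study max-min fair distributions over rankings of fixed items. For coverage utilities, the resulting vector is Fujishige's lexicographically optimal base [9], equivalently the egalitarian solution of Dutta and Ray [7]. Dutta [6] characterizes it by consistency together with an egalitarian axiom for two players. We assume neither property. Lemmas 2 and 3 collect standard facts about this vector. Theorem 1 uses the lexicographic improvement method; see Harks, Klimm and Möhring [13].

Several earlier results characterize rules by the equilibria that they guarantee. Chen, Roughgarden and Valiant [4] and Gopalakrishnan, Marden and Wierman [11] show that Nash existence forces generalized weighted Shapley values when each resource is shared separately. Max-min ranking lies outside that class, because its treatment of one aspect depends on the others. Pycia [18] characterizes stable sharing rules in coalition formation.

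Closest in spirit is Kukushkin [14]. He shows that aggregating common local utilities by their minimum guarantees strong equilibria, and is necessary even for Pareto-optimal Nash equilibria. There the object characterized is a player's way of combining utilities that all users of a facility enjoy. Here it is an arbitrary rule for dividing users among publishers.

## 3 Diversity-Based Ranking Model

**Query aspects and documents.** There are publishers $N=\{1,\dots,n\}$, with $n\ge2$. A measure $P$ on aspects describes the users' information needs. The similarity of document $x_i$ to aspect $a$ is $s(x_i,a)\in[0,1]$. A *corpus* is a tuple $x=(x_i)_{i\in N}$. We write $x_S$ for the documents of $S\subseteq N$, and $x_{-i}$ for the corpus without $i$. For a vector $v$, let $v[S]=\sum_{i\in S}v_i$.

**Ranking functions.** A *ranking function* maps each corpus to a probability distribution over the orders of $N$.

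### 3.1 User Utility Functions

Let $g(x_i\mid x_S)$ be the utility that users derive from $x_i$ when the documents of $S$ are ranked above it. We call $g$ *monotone* if it depends only on these documents, not on their order or authors, and does not increase when $S$ grows. The two utilities of [20] are monotone:

$$g^{\rm cov}(x_i\mid x_S)=\int s(x_i,a)\prod_{j\in S}\bigl(1-s(x_j,a)\bigr)\,dP(a),$$

$$g^{\rm nov}(x_i\mid x_S)=\int s(x_i,a)\,\min_{j\in S}\bigl(s(x_i,a)-s(x_j,a)\bigr)^2\,dP(a),$$

where the empty minimum is $1$. They remain monotone when multiplied by a decreasing position discount.

The coverage utility $g^{\rm cov}$ is the marginal value of the monotone submodular function

$$W_x(S)=\int\Bigl(1-\prod_{j\in S}\bigl(1-s(x_j,a)\bigr)\Bigr)dP(a).$$

Under this utility, every order yields the same *user welfare* $W_x(N)$.

### 3.2 Binary Relevance

In the *binary model*, a document is the set of aspects that it covers, as in subtopic-based evaluation [22]. Aspects are points of $\mathbb R$, and $P$ is Lebesgue measure, written $|\cdot|$. A document is a finite union of bounded intervals, and null sets are ignored. The two utilities then coincide:

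$$g^{\rm cov}(x_i\mid x_S)=g^{\rm nov}(x_i\mid x_S)=\Bigl|x_i\setminus\bigcup_{j\in S}x_j\Bigr|.$$

We leave $P$ unnormalized, so uncovered aspects are always available. Finitely many documents occupy a bounded interval, and normalizing that interval gives a distribution over finitely many aspect types. The convention thus amounts to assuming that the ranking ignores the mass of aspects that no published document covers. This holds for xQuAD, xMMR and UIR.

## 4 Randomized Ranking in Competitive Search

Given a ranking function, the utility of publisher $i$ is

$$u_i(x)=\mathbb E\bigl[g(x_i\mid x_{S_i})\bigr],$$

where $S_i$ is the random set of publishers ranked above her. A *game* specifies a nonempty set $X_i$ of feasible documents for each publisher. It is *finite* if all these sets are finite. The ranking function does not depend on them.

### 4.1 Stability of the Retrieval Setting

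**Definition 1 (Equilibria).** A move from $x$ to $x'$ is an *improvement* by a nonempty coalition $C$ if only members of $C$ change their documents and $u_i(x')>u_i(x)$ for all $i\in C$. A corpus is a *Nash equilibrium* if no single publisher has an improvement. It is a *strong equilibrium* [1] if no coalition has one. It is *Pareto efficient* if no feasible corpus gives every publisher at least as much and some publisher more.

**Definition 2 (Fairness and continuity).** A ranking function is *fair* if $x_i=x_j$ implies $u_i(x)=u_j(x)$. In the binary model, it is *continuous* if $u$ is continuous with respect to the distance $\sum_i|x_i\triangle x'_i|$.

Continuity is a weak form of robustness to document manipulation [12].

A fair function cannot always have an equilibrium that maximizes user welfare. Suppose that two publishers each choose between the same two disjoint documents, of sizes $3$ and $1$. Both choose the larger one, since $3/2>1$. We therefore ask for Pareto efficiency.

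### 4.2 Games Induced by Ranking Functions

Random tie-breaking makes the known methods fair, but does not make them efficient.

**Example 1.** Two publishers choose among $b=[0,10]$, $c=[-1,5]$ and $c'=[5,11]$. Under every fair function, $(b,b)$ gives each of them $5$, $(c,c')$ gives each $6$, and $(c,c)$ and $(c',c')$ give each $3$.

Suppose that the more relevant document is ranked first, as in xQuAD, xMMR and UIR. Then $(b,c)$ and $(b,c')$ give utilities $(10,1)$, so $b$ is strictly dominant. The only equilibrium is $(b,b)$, although both publishers and the users prefer $(c,c')$. A uniformly random order replaces $(10,1)$ by $(7.5,3.5)$ and has the same defect.

Now rank $b$ above $c$, and likewise above $c'$, with probability only $1/10$. These utilities become $(5.5,5.5)$, and the equilibria are exactly $(c,c')$ and $(c',c)$.

**Table 1.** Summary of results for the binary model.

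| Ranking function | Fair | Continuous | Efficient equilibrium guaranteed | Formal result |
|---|---|---|---|---|
| xQuAD, xMMR or UIR with random ties | Yes | No | No | Example 1 |
| Uniformly random order | Yes | Yes | No | Example 1 |
| Fixed order | No | Yes | Yes | Section 6.2 |
| Max-min ranking | Yes | Yes | Yes | Theorem 1 |
| Any fair, continuous function with other utilities | Yes | Yes | No | Theorem 2 |

## 5 Max-Min Ranking

The *leximin order* $\preceq$ compares two vectors by sorting each increasingly and comparing the results lexicographically. Appending the same number to both vectors preserves the comparison.

For $A\subseteq N$, let $U(x_A)\subseteq\mathbb R^A$ be the set of utility vectors of lotteries over orders of $A$, when only the documents $x_A$ are present. This set is a polytope.

**Definition 3 (Max-min ranking).** Let $e(x_A)$ be the leximin maximum of $U(x_A)$. *Max-min ranking* uses, on each corpus $x$, a lottery with utility vector $e(x)$.

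**Lemma 1.** Let $g$ be monotone. The vector $e(x_A)$ is unique, and $e(x)|_A\preceq e(x_A)$ for every $A$. If $A=\{i:e_i(x)\le t\}$ for some $t$, then $e(x)|_A=e(x_A)$.

The last statement says that a publisher loses nothing to publishers who are better off. The proof is in Appendix A.1. Uniqueness implies that max-min ranking is fair, since swapping the publishers of two identical documents preserves $U(x)$.

**Theorem 1.** Let $g$ be monotone. Under max-min ranking, every improvement by a coalition strictly increases the utility vector in the leximin order. Hence improvements never cycle. If the game is finite, or if the sets $X_i$ are compact and $g$ is continuous, there is a Pareto-efficient strong equilibrium.

*Proof.* Let $C$ improve from $x$ to $x'$. Choose $c\in C$ with the smallest utility at $x$, and put

$$t=e_c(x),\qquad A=\{i:e_i(x')\le t\}.$$

Every member of $C$ receives more than $t$ at $x'$. Thus $A\cap C=\emptyset$ and $x_A=x'_A$. By Lemma 1,

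$$e(x)|_A\preceq e(x_A)=e(x'_A)=e(x')|_A.$$

The $|A|+1$ smallest coordinates of $e(x)$ form a vector that is at most $e(x)|_{A\cup\{c\}}$ in the leximin order, and hence at most $(e(x')|_A,t)$. The $|A|+1$ smallest coordinates of $e(x')$ are $e(x')|_A$ and a number greater than $t$. Therefore $e(x)\prec e(x')$.

For existence, the set of pairs $(x,v)$ with $x$ feasible and $v\in U(x)$ is compact. Successively maximizing the sorted coordinates of $v$ gives a leximin-maximal pair, which has $v=e(x)$. An improvement or a Pareto-dominating corpus would give a larger vector. ∎

We need more structure for the coverage utility. For a submodular function vanishing on the empty set, the convex hull of its marginal vectors is its base polytope [8, 23]. In our notation,

$$U(x)=\{v:\ v[S]\le W_x(S)\text{ for all }S,\quad v[N]=W_x(N)\}.\tag{1}$$

Call $S$ *tight* for $v$ if $v[S]=W_x(S)$. The next two lemmas apply to any number of publishers, and hence also to subcorpora.

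**Lemma 2.** Under the coverage utility, the following hold.

(a) Suppose that $v[S]\le W_x(S)$ for all $S$. If $\{\ell:v_\ell<v_j\}$ is tight, then $e_j(x)\ge v_j$. If $\{\ell:v_\ell\le v_j\}$ is tight, then $e_j(x)\le v_j$. For $v=e(x)$, both sets are tight.

(b) For every $j$,
$$e_j(x)=\max_{T\not\ni j}\ \min_{S\supseteq T\cup\{j\}}\frac{W_x(S)-W_x(T)}{|S\setminus T|}.$$

(c) For $i\ne j$, we have $e_j(x_{-i})\ge e_j(x)$, with equality if $e_j(x)<e_i(x)$.

By (b), max-min ranking is continuous. Also by (b), enlarging a binary document $x_j$ cannot lower $e_j$, and adding previously uncovered aspects of positive measure raises it strictly.

**Definition 4 (Split).** A *split* of a binary corpus $x$ is a partition of $\bigcup_ix_i$ into documents $y_i\subseteq x_i$ such that $|y_j|\ge|y_i|$ whenever $x_j$ meets $y_i$.

**Lemma 3.** Every binary corpus has a split, and every split satisfies $|y_i|=e_i(x)$ for all $i$.

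Both lemmas are proved in Appendix A. We will use the following consequence. If no document of $A$ meets a document outside $A$, then splits of the two parts combine, so $e(x)|_A=e(x_A)$. In that case the publishers of $A$ receive $W_x(A)$ in total under every ranking function.

## 6 Stability and Diversity Analysis

### 6.1 The Characterization

**Definition 5 (Trap).** Consider a game in which two publishers have two documents each and all other publishers have one. It is a *trap* if one of the following holds.

- It has no Nash equilibrium.
- It has exactly one Nash equilibrium, in which the document of one of the two publishers contains that of the other. If both switch, their documents become disjoint, both gain strictly, and all other utilities are unchanged.

In the second case, the switch also strictly increases user welfare.

**Theorem 2.** Fix $n\ge2$ and a fair, continuous ranking function in the binary model. The following are equivalent.

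1. $u(x)=e(x)$ for every corpus $x$.
2. Every finite game has a Pareto-efficient Nash equilibrium.
3. Every finite game has a strong equilibrium.
4. No finite game has a cycle of improvements by coalitions.
5. No game is a trap.

The difficulty is that an edit by one publisher may redistribute utility among all the others in an unknown way. We start from a corpus where $u\ne e$ and simplify it one document at a time. The existence of Nash equilibria forces the discrepancy to survive each simplification. Eventually it concerns two nested documents alone, and there it produces a trap.

*Proof.* By Theorem 1, statement 1 implies 2 and 4. Statement 4 implies 3 by finiteness. A trap violates both 2 and 3, so each of them implies 5. It remains to show that 5 implies 1.

Suppose that no game is a trap, but $u\ne e$. Call a document *isolated* if it meets no other document of the corpus. Among corpora where $u$ and $e$ differ, choose one with the most isolated documents, and let $I$ be the set of their publishers. Call a corpus *admissible* if the documents of $I$ are the same as in the chosen corpus and are still isolated. By our choice,

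$$u(x)=e(x)\quad\text{if $x$ is admissible and some document outside $I$ is isolated.}\tag{2}$$

A *fresh* set is a document disjoint from all documents introduced so far. Below, we only replace documents outside $I$. The replacements consist of fresh sets and parts of documents outside $I$, so all corpora considered are admissible.

Call $j$ a *winner* at $x$ if $u_j(x)>e_j(x)$, and a *loser* if $u_j(x)<e_j(x)$. Both vectors sum to $W_x(N)$, so there is a winner exactly when there is a loser. No member of $I$ is either.

**Step 1: an exchange property.** *Let $x$ and $x'$ differ only in the document of $p$, and let $q\ne p$. The following inequalities cannot all hold:*

$$e_p(x'_{-q})\ge e_p(x_{-q}),\qquad u_p(x')<u_p(x),\qquad u_q(x')>u_q(x).\tag{3}$$

Suppose that they do. Since her utility changes, $q\notin I$. Add a small fresh set to $x'_p$. The first inequality becomes strict by Lemma 2(b), and the others persist by continuity.

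Take a fresh document $f$ with $u_q(x)<|f|<u_q(x')$. Give $p$ the choices $\{x_p,x'_p\}$ and $q$ the choices $\{x_q,f\}$, and fix all other documents. When $q$ plays $f$, she receives $|f|$. By (2), publisher $p$ then receives $e_p(x_{-q})$ or $e_p(x'_{-q})$, according to her choice. Hence

$$(x_p,x_q)\to(x_p,f)\to(x'_p,f)\to(x'_p,x_q)\to(x_p,x_q)$$

is a cycle of unilateral improvements through all four corpora. This game is a trap, a contradiction.

**Step 2: every winner depends on every loser.** *If $j$ is a winner and $i$ is a loser at $x$, then $e_j(x_{-i})>e_j(x)$ and $e_j(x)\ge e_i(x)$.*

If the first inequality fails, Lemma 2(c) gives $e_j(x_{-i})=e_j(x)$. Obtain $x'$ by replacing $x_j$ with a fresh document of size $e_j(x)$. Then $e_j(x'_{-i})=e_j(x_{-i})$. By (2) and Lemma 2(c),

$$u_j(x')=e_j(x)<u_j(x),\qquad u_i(x')=e_i(x_{-j})\ge e_i(x)>u_i(x).$$

This is (3) with $p=j$ and $q=i$, a contradiction. The second inequality follows from the first by Lemma 2(c).

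**Step 3: two nested documents.** *Suppose that $i,j\notin I$ are distinct, $x_i\subseteq x_j$, $2|x_i|\le|x_j|$, and $x_j$ meets no third document. Then $u_i(x)=|x_i|$.*

Write $a=x_i$ and $b=x_j$, and omit the other documents from the notation. Suppose that $u_i(a,b)<|a|$. By continuity, we may shrink $a$ slightly and assume that $2|a|<|b|$. Put $\alpha=|a|$ and $\beta=|b|-\alpha$.

Enlarge $a$ continuously until it equals $b$. The utility of $i$ starts below $\alpha$. By fairness, it ends at $|b|/2>\alpha$. So there is a document $c$ with

$$a\subseteq c\subseteq b,\qquad |c|>\alpha,\qquad u_i(c,b)=\alpha,\qquad u_j(c,b)=\beta.$$

Let $a^+$ be $a$ together with a fresh set of size $2\varepsilon$. Let $b^+$ be $b\setminus a$ together with another fresh set, of size $\varepsilon$. Choose $\varepsilon>0$ so small that $u_i(a^+,b)<\alpha$. Give $i$ the choices $\{c,a^+\}$ and $j$ the choices $\{b,b^+\}$. Three of the four corpora are not equilibria:

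- At $(a^+,b)$, publisher $i$ gains by moving to $c$.
- At $(a^+,b^+)$, the utilities are $(\alpha+2\varepsilon,\beta+\varepsilon)$. Publisher $j$ gains by moving to $b$, where she receives more than $\beta+2\varepsilon$.
- At $(c,b^+)$, the two utilities sum to $\alpha+\beta+\varepsilon$. If $u_i<\alpha+2\varepsilon$, then $i$ gains by moving to $a^+$. Otherwise $u_j\le\beta-\varepsilon$, and $j$ gains by moving to $b$.

From the remaining corpus $(c,b)$, both publishers gain by moving to the disjoint pair $(a^+,b^+)$.

We check that this move leaves the other utilities unchanged. By Lemma 3, $e_i(c,b)=\min\{|c|,|b|/2\}>\alpha$, so $i$ is a loser at $(c,b)$. Removing $i$ does not change $e_\ell$ for $\ell\ne i,j$. By Step 2, none of these publishers is a winner. Their total utility is the same under $u$ and $e$, so each receives $e_\ell(x_{N\setminus\{i,j\}})$. By (2), each receives the same amount at $(a^+,b^+)$. The game is therefore a trap, a contradiction.

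**Step 4: shrinking a loser.** Let $i$ be a loser at the corpus $x$ chosen initially, and keep this $i$ fixed from now on. Call an admissible corpus $\tilde x$ *deficient* if

$$u_i(\tilde x)<e_i(\tilde x)=|\tilde x_i|.$$

*A deficient corpus exists.*

Take a split $y$ of $x$, and obtain $x^\circ$ by replacing $x_i$ with $y_i$. Then $y$ is also a split of $x^\circ$, and total utility is unchanged.

If $u_i(x^\circ)>u_i(x)$, some $q\neq i$ has $u_q(x)>u_q(x^\circ)$. Since $y_i\subseteq x_i$, we also have $e_i(x_{-q})\ge e_i(x^\circ_{-q})$. This contradicts Step 1 for the move from $x^\circ$ to $x$. Hence

$$u_i(x^\circ)\le u_i(x)<|y_i|=e_i(x^\circ).$$

**Step 5: simplifying a winner.** For $j\ne i$, call $x_j$ a *petal* if $x_j\setminus x_i$ meets no other document.

*Let $j$ be a winner at a deficient corpus $x$. Obtain $x'$ by replacing $x_j$ with a petal $x'_j$ such that*

$$|x'_j\setminus x_i|=e_j(x),\qquad e_j(x'_{-i})\ge e_j(x_{-i}).\tag{4}$$

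*Then $x'$ is deficient.*

By Lemma 2(c), a split of $x_{-j}$ assigns all of $x_i$ to $i$. Extend it by assigning $x'_j\setminus x_i$ to $j$. Step 2 gives $e_j(x)\ge|x_i|$, so the result is a split of $x'$. Thus $e_i(x')=|x_i|$.

If $x'$ were not deficient, then $u_i(x')=|x_i|>u_i(x)$. By (1),

$$u_j(x')\le|x_i\cup x'_j|-|x_i|=e_j(x)<u_j(x).$$

Together with (4), this contradicts Step 1 for $p=j$ and $q=i$.

We use two replacements that satisfy (4).

*Rebuilding.* Take $x'_j=x_i\cup z$, where $z$ is fresh and $|z|=e_j(x)$. To verify the second condition in (4), put $w=e(x)$ and $v=e(x_{-i})$. For $\ell\ne i$, the differences $v_\ell-w_\ell$ are nonnegative by Lemma 2(c). Their sum is

$$W_x(N\setminus\{i\})-W_x(N)+w_i\le w_i.$$

Let $j\in S\subseteq N\setminus\{i\}$, and put $S'=(S\setminus\{j\})\cup\{i\}$. Then

$$v[S]\le w[S]+w_i=w_j+w[S']\le|z|+W_x(S')=W_{x'}(S).$$

On sets not containing $j$, the functions $W_x$ and $W_{x'}$ agree. So $v$ satisfies all the inequalities for $x'_{-i}$, and $\{\ell:v_\ell<v_j\}$ is still tight. Lemma 2(a) gives $e_j(x'_{-i})\ge v_j$.

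*Trimming.* Suppose that $x_j$ is already a petal. Every split of $x$ assigns exactly $x_j\setminus x_i$ to $j$, so this set has size $e_j(x)$. Take a split $y$ of $x_{-i}$ and put $x'_j=y_j$. Then $x_j\setminus x_i\subseteq y_j\subseteq x_j$, and $y$ remains a split of $x'_{-i}$. Hence $e(x'_{-i})=e(x_{-i})$, and (4) holds.

Under either replacement, all other petals remain petals.

**Step 6: separating a pair.** Choose a deficient corpus $x$ with as many petals as possible. Subject to this, maximize the number of publishers $\ell\ne i$ with $e_\ell(x_{-i})=|x_\ell|$.

Let $j$ be a winner at $x$. Her document is a petal, since otherwise rebuilding would increase the first count. Moreover, $e_j(x_{-i})=|x_j|$, since otherwise trimming would increase the second count without lowering the first. By Step 2,

$$|x_j\setminus x_i|=e_j(x)\ge|x_i|.$$

We now move the document of $i$. Let $x'_i$ consist of a subset of $x_j\setminus x_i$ of size $|x_i\cap x_j|$, together with a fresh set of size $|x_i\setminus x_j|$. In the resulting corpus $x'$, this document meets no document other than $x_j$, and

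$$|x'_i|=|x_i|,\qquad |x_j\setminus x'_i|=e_j(x)\ge|x'_i|.$$

A split of $x_{-i}$ assigns all of $x_j$ to $j$. Modify it by assigning $x'_i$ to $i$ and $x_j\setminus x'_i$ to $j$. The result is a split of $x'$. Indeed, $x_j$ meets only these two pieces, and any third publisher whose document meets $x_j$ has a piece of size at least $|x_j|$. Therefore

$$e_i(x')=|x'_i|,\qquad e_\ell(x')=e_\ell(x'_{-i})\quad\text{for }\ell\ne i,j.\tag{5}$$

Suppose that $u_i(x')=|x'_i|$. Then $u_i(x)<u_i(x')$, and (1) gives

$$u_j(x')\le|x_j\setminus x'_i|=e_j(x)<u_j(x).$$

Also $e_i(x_{-j})=|x_i|=e_i(x'_{-j})$. This contradicts Step 1 for the move from $x'$ to $x$, with $p=i$ and $q=j$. Hence $x'$ is deficient.

By (5) and Step 2, the only possible winner at $x'$ is $j$, so $j$ is a winner. Rebuild her document. The resulting corpus is deficient by Step 5. In it, the document of $j$ contains that of $i$, is at least twice as large, and meets no third document. This contradicts Step 3. ∎

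### 6.2 Consequences for Ranking

Theorem 2 determines utilities. On some corpora, the utilities determine the ranking itself.

**Corollary 1.** Let a fair, continuous ranking function in the binary model satisfy the conditions of Theorem 2. Suppose that $x_1\subseteq\dots\subseteq x_n$ and $|x_{m+1}|\ge2|x_m|>0$ for all $m<n$. Then the function outputs the order $1,2,\dots,n$ with probability one.

*Proof.* Put $x_0=\emptyset$. The sets $x_m\setminus x_{m-1}$ form a split. So publishers $1,\dots,m$ together receive $|x_m|$, the most that any order can give them. They must therefore receive it in every order used with positive probability. If some $j>m$ preceded $m$, they would receive at most $|x_{m-1}|$. ∎

The characterization extends to graded similarities for functions that use only coverage values, as xQuAD and its UIR variant do.

**Corollary 2.** Consider the coverage utility and a ranking function whose lottery depends only on the set function $W_x$. Suppose that in the binary model it is fair and continuous and satisfies the conditions of Theorem 2. Then $u(x)=e(x)$ also for every aspect distribution and every corpus with similarities in $[0,1]$.

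*Proof.* For the nonempty sets $T\subseteq N$, take disjoint intervals $J_T$ of lengths

$$\int\prod_{i\in T}s(x_i,a)\prod_{i\notin T}\bigl(1-s(x_i,a)\bigr)\,dP(a).$$

The binary corpus $\hat x_i=\bigcup_{T\ni i}J_T$ satisfies $W_{\hat x}=W_x$. Hence $u(x)=u(\hat x)=e(\hat x)=e(x)$. ∎

Fairness cannot be dropped from Theorem 2. Under the fixed order $1,\dots,n$, every improvement increases $(u_1,\dots,u_n)$ lexicographically, so a lexicographic maximizer is an efficient strong equilibrium.

Efficiency cannot be dropped from statement 2 either. A uniformly random order pays Shapley values and therefore induces a potential game [25], which has a Nash equilibrium whenever it is finite.

### 6.3 Diversity in the Embedding Model

We finally apply max-min ranking to the setting of [20]. Here $X_i=[0,1]^k$, $P$ is a probability distribution on $[0,1]^k$, and $s(z,a)=1-\|z-a\|^2/k$. Theorem 1 gives an efficient strong equilibrium for both utilities and every $P$. For coverage, a moment condition gives more.

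**Proposition 1.** Let $K$ be the convex hull of the support of $P$, and suppose that

$$\mathbb E_a\bigl[(1-s(z,a))^{n-1}\bigr]\le1/n\quad\text{for all }z\in K.\tag{6}$$

Under max-min ranking with the coverage utility, every strong equilibrium maximizes user welfare. Condition (6) holds for all $n\ge2$ if the support has squared diameter at most $k/2$, or if $P$ is uniform on the cube.

Condition (6) lets the ranker divide welfare equally on every corpus in $K^n$. The proof is in Appendix A.4.

**Example 2.** Let $k=1$ and let $P$ be uniform. The welfare shortfall is

$$1-W_x(N)=\int_0^1\prod_i(a-x_i)^2\,da.$$

Under xQuAD and its UIR variant, all publishers choose $1/2$ [20], and the shortfall is $4^{-n}/(2n+1)$.

Among monic polynomials of degree $n$, the shifted Legendre polynomial uniquely minimizes the squared $L^2[0,1]$ norm. The minimum is $\binom{2n}{n}^{-2}/(2n+1)$, and the polynomial has $n$ distinct zeros in $(0,1)$ [24]. So every strong equilibrium under max-min ranking consists of these $n$ distinct documents. Its shortfall is smaller by a factor asymptotic to $4^n/(\pi n)$. The corpus with all documents at $1/2$ remains a Nash equilibrium, but it is not strong.

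## 7 Conclusions and Future Work

In the binary model, randomization can provide a stable and efficient corpus while treating publishers fairly. Among continuous ranking functions, it can do so in only one way, up to utilities. The resulting function sometimes places the least relevant documents first. This costs nothing under the coverage utility, whose total is independent of the order, but it would matter to users who abandon long lists.

Several questions remain. Theorem 1 allows position discounts, whereas Theorem 2 does not. Our uniqueness proof uses publisher-specific feasible sets, and we do not claim uniqueness when all publishers share one embedding space. We have not classified discontinuous functions, although Example 1 excludes the fair ones that always start with a most relevant document. Finally, we give no bound on the number of improvements needed to reach an equilibrium.

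## A Omitted Proofs

### A.1 Lemma 1

We first show that

$$v\succeq w,\quad v\ne w,\quad0<\varepsilon<1\quad\Longrightarrow\quad(1-\varepsilon)w+\varepsilon v\succ w.\tag{7}$$

Let $\sigma_m$ be the sum of the $m$ smallest coordinates. The leximin order is the lexicographic order on $\sigma=(\sigma_1,\sigma_2,\dots)$. Put $z=(1-\varepsilon)w+\varepsilon v$. Each $\sigma_m$ is concave, so coordinatewise

$$\sigma(z)\ge(1-\varepsilon)\sigma(w)+\varepsilon\sigma(v).$$

Thus $z\succeq w$, and a tie requires $\sigma(z)=\sigma(v)=\sigma(w)$. The three vectors would then have the same Euclidean norm, contradicting strict convexity of the squared norm. This proves (7). Uniqueness follows because $U(x_A)$ is convex.

Next, delete the publishers outside $A$ from every order in a lottery for $e(x)$. By monotonicity, no member of $A$ loses. Hence $e(x)|_A\preceq e(x_A)$.

Finally, let $A=\{i:e_i(x)\le t\}$, and suppose that $e(x)|_A\ne e(x_A)$. With probability $\varepsilon$, rank $A$ first, using a lottery for $e(x_A)$. Otherwise, use a lottery for $e(x)$. By (7), the utilities of $A$ improve strictly in the leximin order. For small $\varepsilon$, they remain below all other utilities. The whole vector therefore improves, contradicting the definition of $e(x)$. ∎

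### A.2 Lemma 2

Write $W=W_x$, and let $m_j$ be the right-hand side in (b). Suppose that $v[S]\le W(S)$ for all $S$.

If $T=\{\ell:v_\ell<v_j\}$ is tight, then every $S\supseteq T\cup\{j\}$ satisfies

$$W(S)-W(T)\ge v[S\setminus T]\ge v_j\,|S\setminus T|.$$

Hence $m_j\ge v_j$.

If $A=\{\ell:v_\ell\le v_j\}$ is tight, then submodularity gives, for every $T\not\ni j$,

$$W(T\cup A)-W(T)\le W(A)-W(A\cap T)\le v[A\setminus T]\le v_j\,|A\setminus T|.$$

Hence $m_j\le v_j$.

For $v=e(x)$, both sets are tight, by Lemma 1 and the fact that $e(x_B)$ sums to $W(B)$ for every $B$. So $m_j=e_j(x)$, which proves (a) and (b).

For (c), let $T$ attain the maximum in (b), and put $T'=T\setminus\{i\}$. For $T'\cup\{j\}\subseteq S'\subseteq N\setminus\{i\}$, submodularity gives

$$W(S')-W(T')\ge W(S'\cup T)-W(T)\ge e_j(x)\,|S'\setminus T'|.$$

Thus $e_j(x_{-i})\ge e_j(x)$.

If $e_j(x)<e_i(x)$, then $A=\{\ell:e_\ell(x)\le e_j(x)\}$ is tight and excludes $i$. Removing $i$ lowers no utility in $A$, and the total utility of $A$ cannot exceed $W(A)$. So all these utilities are unchanged. ∎

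### A.3 Lemma 3

Divide each cell of the Venn diagram of the documents among the publishers who cover it, so as to minimize $\sum_i|y_i|^2$. The possible shares form a compact polytope, so a minimum exists. If $x_j$ met $y_i$ and $|y_j|<|y_i|$, transferring a small part of $x_j\cap y_i$ to $j$ would lower the sum. The minimizer is therefore a split.

For any split, the vector $v_i=|y_i|$ satisfies $v[S]\le W_x(S)$ for all $S$. Let $A=\{i:v_i\le t\}$. The documents of $A$ meet only pieces assigned to members of $A$, so $A$ is tight. This holds for every $t$, and Lemma 2(a) gives $v=e(x)$. ∎

### A.4 Proposition 1

Suppose that the documents of $S$ lie in $K$ and that $1\le m=|S|\le n-1$. Hölder's inequality and (6) give

$$1-W_x(S)\le n^{-m/(n-1)}\le1-\frac mn.\tag{8}$$

The second inequality holds by convexity in $m$, since equality holds at $m=0$ and $m=n-1$. By (1), every corpus in $K^n$ therefore admits equal division of its welfare, and max-min ranking chooses this division.

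Projecting a document onto $K$ does not increase its distance from any aspect in the support. Hence the maximum welfare $W^*\le1$ is attained at some $x^*\in K^n$, where every publisher receives $W^*/n$.

Let $x$ be a strong equilibrium, and put $t=\min_ie_i(x)$ and $A=\{i:e_i(x)=t\}$. Suppose that $t<W^*/n$. If $A=N$, all publishers gain by moving to $x^*$, a contradiction.

Otherwise, let the members of $A$ project their documents onto $K$, giving a corpus $x'$. For nonempty $S\subseteq A$, inequality (8) gives $W_{x'}(S)\ge|S|/n>t|S|$. For $S\not\subseteq A$,

$$W_{x'}(S)\ge W_x(S)\ge e(x)[S]>t|S|.$$

Lemma 2(b), with $T=\emptyset$, now gives $e_i(x')>t$ for every $i$. This is an improvement by $A$, again a contradiction. Hence $W_x(N)\ge nt\ge W^*$.

It remains to check the two sufficient conditions. If the support has squared diameter at most $k/2$, the left-hand side of (6) is at most $2^{-(n-1)}\le1/n$. If $P$ is uniform, Jensen's inequality bounds it by

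$$\max_{0\le z\le1}\int_0^1(z-a)^{2n-2}\,da=\frac1{2n-1}\le\frac1n.\qquad∎$$
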